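# The Minimum-Norm Two-layer Neural Network Is a Robust Regressor: Exact Risk in the Proportional Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the population risk of the minimum-norm interpolating two-layer network when the numbers of samples $n$, features $d$ and neurons $h$ grow proportionally. The second layer is fixed, the first layer is a global minimizer of the nonconvex problem, and the activation may be SoftPlus, GELU or SiLU. For Gaussian features, a noisy linear teacher and $n>d$, the network agrees on test data with a linear M-estimator. Its loss is explicit, quadratic near zero and linear at infinity, and depends on neither the width nor the activation. We prove this for Gaussian noise at every ratio $n/d>1$, and for every symmetric noise of finite variance when $n/d\ge5$. Under Gaussian noise the network is strictly worse than least squares. Under heavy-tailed noise it can be better by an arbitrary factor, although it fits every outlier exactly.

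## 1 Introduction

The precise theory of double descent is largely a theory of minimum-norm interpolators in models that are linear in their parameters (Hastie et al., 2022; Mei and Montanari, 2022). In such models, nonlinear features absorb the noise and act as a ridge penalty on the linear part of the predictor. This is known as *self-induced regularization* (Bartlett et al., 2021).

Ba et al. (2020) asked how much of this picture survives when the first layer of a network is optimized. They computed the risk of gradient flow from two scales of initialization. From a large one they obtained a kernel predictor. From a vanishing one they obtained linear least squares, at a time when the noise has not yet been fitted if $n>d$. Both predictors are linear in the labels. This leaves open the direct counterpart of the linear theory: *what is the risk of the minimum-norm interpolator of the network itself?*

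We answer this question for the architecture and the limit of Ba et al. (2020). Our findings are as follows.

- For $n<d$, the network is asymptotically the minimum-norm linear interpolator.
- For $n>d$, interpolation induces a *loss function*. The network is asymptotically the M-estimator whose loss is the convex conjugate of $\nu l^2/(1-l^2)$, where $\nu$ is the rescaled squared norm of the weights. Three scalar equations give the exact risk.
- For $n\ge5d$, the risk is at most $60(\mathbb E|\varepsilon|^p)^{2/p}(d/n)^{2-2/p}$ for all $p\in[1,2]$ at once, where $\varepsilon$ is the noise. No parameter is tuned.

### 1.1 Related Works

**Exact Risk of Two-layer Networks.** Montanari and Zhong (2022) treat the tangent kernel regime. Beyond it, Montanari and Urbani (2025) study gradient flow by non-rigorous methods, and Montanari and Zhou (2026) characterize a message passing algorithm at fixed width. For quadratic activation and $n\asymp d^2$, Erba et al. (2025) solve regularized risk minimization using the equivalence between weight decay and the nuclear norm, and Martin et al. (2026) study gradient flow. The nuclear norm also underlies our result, but here the reduction to a quadratic activation has to be proved.

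**Minimum-Norm Networks.** Such networks have been studied through convex duality (Bach, 2017) and for one-dimensional inputs (Savarese et al., 2019; Joshi et al., 2024). We know of no earlier exact risk formula for the global minimizer with a non-polynomial activation in the proportional limit. The idea that interpolation can induce a surrogate loss appears in Shamir (2023), for linear classifiers.

**Robust Regression.** The risk of an M-estimator with a given loss is known (El Karoui et al., 2013; Donoho and Montanari, 2016; Thrampoulidis et al., 2018), and two of our three equations are theirs. The loss, the third equation and the equivalence with the network are new.

**Gaussian Comparison and Conditioning.** We use Gordon's inequality to control all one-dimensional projections of the data, as in Montanari and Zhou (2022). We condition on the M-estimator by a variant of the Kac–Rice method (Maillard et al., 2020).

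## 2 Preliminaries: The Minimum-Norm Network

Consider

$$f_W(x)=\sum_{j=1}^h a_j\phi(w_j^\top x),\qquad W=[w_1,\dots,w_h]\in\mathbb R^{d\times h},$$

where $h$ is even, half of the $a_j$ equal $h^{-1/2}$, and the others equal $-h^{-1/2}$. The data are $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and $y\in\mathbb R^n$, with i.i.d. samples. We write $|\cdot|$ for the Euclidean norm and let

$$n,d,h\to\infty,\qquad d/n\to\gamma_1,\qquad h/n\to\gamma_2,\qquad \gamma_1,\gamma_2\in(0,\infty).$$

**(A1) Gaussian Features:** $x_i\sim\mathcal N(0,I_d)$.

**(A2) Linear Teacher:** $y_i=\beta^\top x_i+\varepsilon_i$ with $|\beta|=r$. The noise is independent of $x_i$ and has a fixed symmetric law with variance $\sigma^2\in(0,\infty)$.

**(A3) Activation:** $\phi(z)=\phi_0+\phi_1z+\phi_2\chi(z)$ with $\phi_1\ne0$ and $\phi_2>0$. The function $\chi$ is even and Lipschitz with bounded third derivative, $\chi(0)=0$, $\chi''(0)=2$, and $|\chi'(z)|<2|z|$ for $z\neq0$.

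SoftPlus, SiLU and GELU satisfy (A3), with $\chi(z)$ equal to $8\log\cosh(z/2)$, $2z\tanh(z/2)$ and $z\int_0^ze^{-t^2/2}dt$ respectively.

The population risk is $R(W)=\mathbb E_x(f_W(x)-\beta^\top x)^2$. We study any

$$\widehat W\in\arg\min\{\|W\|_F:\ f_W(x_i)=y_i\text{ for all }i\},$$

and call $m(W)=\phi_2\|W\|_F^2/\sqrt h$ the *mass* of $W$. Limits of random quantities are in probability. All proofs are in the appendix.

## 3 Warm-up: More Features than Samples

When a linear function can interpolate, the nonlinearity plays no role.

**Proposition 1.** *Given (A1–3) and $\gamma_1>1$, let $b^\circ=X(X^\top X)^{-1}y$. Then $\mathbb E_x(f_{\widehat W}(x)-x^\top b^\circ)^2\to0$.*

The limiting risk is therefore $r^2(1-1/\gamma_1)+\sigma^2/(\gamma_1-1)$ (Hastie et al., 2022), the value that Ba et al. (2020) found for vanishing initialization.

## 4 Nonlinear Regime: More Samples than Features

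From now on $\gamma:=\gamma_1<1$.

### 4.1 The Self-Induced Loss

Define

$$T(l)=\frac{l^2}{1-l^2},\qquad \rho_\nu(u)=\max_{|l|<1}\{ul-\nu T(l)\}.$$

The loss $\rho_\nu$ is smooth, strictly convex and 1-Lipschitz. It behaves like $u^2/(4\nu)$ near zero and like $|u|-\sqrt{2\nu|u|}$ at infinity.

Let $G\sim\mathcal N(0,1)$ be independent of $\varepsilon$. For $\alpha,c,\nu>0$, let $L\in(-1,1)$ be the solution of

$$\varepsilon+\alpha G=cL+\nu T'(L).\tag{1}$$

Inside expectations, $T$ stands for $T(L)$.

**Lemma 2.** *Exactly one triple $(\alpha,c,\nu)\in(0,\infty)^3$ satisfies*

$$\mathbb E[LG]=\sqrt{\gamma\,\mathbb EL^2},\qquad c^2\,\mathbb EL^2=\gamma\alpha^2,\qquad \mathbb E[T+2T^2]=\gamma.\tag{2}$$

Fix this triple, and put $\tau=\mathbb ET$ and $S=L/(1-L^2)$. We need one scalar inequality. It ensures that a neuron gains nothing by aligning with the estimation error.

**(A4) Stability:** $\tau\,\mathbb E[(G^2-1)T]<(\mathbb E[GS])^2$.

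**Proposition 3.** *(A4) holds for Gaussian noise at every $\gamma<1$. It holds for every noise law in (A2) when $\gamma\le1/5$.*

### 4.2 The Exact Risk

**Theorem 4.** *Given (A1–4) and $\gamma<1$, let*

$$\hat\beta=\arg\min_b\sum_{i=1}^n\rho_\nu(y_i-b^\top x_i).$$

*With probability tending to one, interpolating networks exist. Every minimum-norm interpolator satisfies:*

*(a) $m(\widehat W)\to\nu$.*

*(b) $\mathbb E_x(f_{\widehat W}(x)-\hat\beta^\top x)^2\to0$ and $R(\widehat W)\to\alpha^2$.*

*(c) $\|\widehat W\|_{\rm op}/\|\widehat W\|_F\to0$, and $\widehat W$ is within Frobenius distance $o(\|\widehat W\|_F)$ of a matrix of rank $o(d)$.*

*The same conclusions hold for any data-dependent $W$ whose mean squared training error tends to zero and whose mass is at most $\nu+o_P(1)$.*

***Remark.*** The last statement covers every global minimizer of $n^{-1}\sum_i(y_i-f_W(x_i))^2+\omega\|W\|_F^2$ with weight decay $0<\omega=o(h^{-1/2})$. To see this, compare its objective with that of $\widehat W$.

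The risk does not depend on $\gamma_2$, on $r$, or on the activation. By (c), the weights are neither close to rank one nor spread over a positive fraction of the directions.

The intuition is as follows. If all neurons are small, the network is approximately $b^\top x+x^\top Mx$. The linear term costs no mass, and the quadratic term costs the nuclear norm of $M$. The dual problem constrains the spectral norm of $n^{-1}\sum_i\lambda_ix_ix_i^\top$. For symmetric weights independent of $X$, the edge of this spectrum is $\min_\mu\mu(\gamma+\mathbb ET(\lambda/\mu))$, which is where $T$ comes from.

The proof has to overcome three obstacles. The weights $\lambda_i$ depend on $X$. The norm budget allows about $\sqrt h$ neurons of unit norm, for which no expansion is valid. Finally, the value of the optimum does not by itself determine the predictions.

## 5 Comparing with Least Squares

For $\gamma<1$, the vanishing initialization of Ba et al. (2020) has the least squares risk $\sigma^2\gamma/(1-\gamma)$. The minimum-norm network can fall on either side of it.

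**Corollary 5.** *For Gaussian noise and every $\gamma<1$, we have $\alpha^2>\sigma^2\gamma/(1-\gamma)$.*

In particular, the risk diverges as $\gamma\uparrow1$, even though the network has $hd\gg n$ parameters.

**Corollary 6.** *For every noise law in (A2), every $\gamma\le1/5$ and every $p\in[1,2]$,*

$$\alpha^2\le60\,(\mathbb E|\varepsilon|^p)^{2/p}\,\gamma^{2-2/p}.$$

This is the rate that Huber regression attains with a threshold tuned to $p$ (Sun et al., 2020). By contrast, the expected risk of an estimator that is linear in $y$, such as kernel ridge regression, depends on the noise only through $\sigma^2$. Along noise laws with $\sigma=1$ and $\mathbb E|\varepsilon|\to0$, that risk stays constant while the risk of the network tends to zero.

## 6 Discussion and Future Works

When the first layer is optimized globally, the risk remains independent of overparameterization, as in the regimes of Ba et al. (2020). The equivalence with least squares fails: memorizing a residual has a cost that grows only linearly in its size, and this cost becomes the loss for the linear part of the network.

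The theorem concerns global and nearly global minimizers. We do not prove that gradient flow with weight decay reaches them. We also do not know whether (A4) can fail for some non-Gaussian noise with $\gamma>1/5$. ReLU, the sigmoid, asymmetric noise and nonlinear teachers are not covered, since neurons of unit norm may then be competitive.

## A Background

### A.1 Notation and Gaussian Matrices

On $\mathbb R^n$ we use the normalized inner product $\langle q,q'\rangle=n^{-1}\sum_iq_iq'_i$ and the norms $\|q\|_p=(n^{-1}\sum_i|q_i|^p)^{1/p}$. Scalar functions and products act entrywise. We write $\operatorname{law}(q,q',\dots)$ for the empirical joint law of the entries, $W_2$ for the Wasserstein distance, and $X[M]=(x_i^\top Mx_i)_{i\le n}$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $e^{-\Omega(n)}$. Constants $C$ do not depend on $n$ or on the tolerances $\eta,\delta$.

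Let $Y$ be an $N\times n$ standard Gaussian matrix with $N/n\to\gamma<1$. W.o.p., its singular values lie in $[\sqrt n/C,C\sqrt n]$, and the diagonal entries of the projection onto $\ker Y$ exceed $(1-\gamma)/2$. Also w.o.p. (Kashin, 1977),

$$\|q\|_2\le C\|q\|_1\quad\text{for all $q$ in the row space or in the kernel of }Y.\tag{3}$$

### A.2 Gordon's Comparison

Let $g\in\mathbb R^n$ and $g'\in\mathbb R^N$ be independent standard Gaussian vectors. For closed $\mathcal S\subset[0,\infty)\times\mathbb R^n$,

$$\mathbb P\{\exists w:(|w|,Y^\top w)\in\mathcal S\}\le2\,\mathbb P\{\exists(\varrho,q)\in\mathcal S:|q-\varrho g|\le\varrho|g'|\}.\tag{4}$$

For convex Lipschitz $F$,

$$\mathbb P\Big\{\min_{|w|\le\varrho}F(Y^\top w)>t\Big\}\le2\,\mathbb P\Big\{\min_{|q-\varrho g|\le\varrho|g'|}F(q)\ge t\Big\}.\tag{5}$$

These are the two halves of the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015), applied to $\max_{|\xi|=1}\xi^\top(Y^\top w-q)$ and to the dual representation of $F$.

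### A.3 Marčenko–Pastur Law with Signed Weights

Suppose that $|\lambda_i|\le1$ and that $\operatorname{law}(\lambda)$ tends to the law of $L$. Then the spectral distribution of $Y\operatorname{diag}(\lambda)Y^\top/n$ has a compactly supported limit $\mu_\infty$ (Silverstein and Bai, 1995). For large real $z$, its transform $\mathfrak g(z)=\int(z-x)^{-1}\mu_\infty(dx)$ satisfies

$$z=\frac1{\mathfrak g}+\mathbb E\frac{L}{1-\gamma L\mathfrak g}.\tag{6}$$

Changing one column moves the spectral distribution function by at most $2/N$. By McDiarmid's inequality, the convergence therefore holds w.o.p. at every fixed tolerance.

## B Proof of Main Results

Since $\sum_ja_j=0$, we can write

$$f_W(x)=b^\top x+q_W(x),\qquad b=\phi_1Wa,\qquad q_W(x)=\phi_2\sum_ja_j\chi(w_j^\top x).$$

By (A3), $|\chi(z)|\le z^2$ and $|\chi(z)-z^2|\le C|z|^3$.

### B.1 Proof of Proposition 1

The network $W=b^\circ a^\top/\phi_1$ computes exactly $x^\top b^\circ$. Hence $\|\widehat W\|_F\le|b^\circ|/|\phi_1|=O_P(1)$, and the linear part of $\widehat W$ has $|b|\le|b^\circ|$. It also follows that $\mathbb E_xq_{\widehat W}(x)^2\to0$ and $\sum_i|q_{\widehat W}(x_i)|=O_P(\sqrt n)$.

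Let $\xi=(X^\top X)^{-1}y$. By rotational invariance, $(X^\top X)^{-1}X^\top\beta$ has uniform direction, and its length is $O_P(n^{-1/2})$. Given $\varepsilon$, the vector $(X^\top X)^{-1}\varepsilon$ equals $O_P(1/n)\varepsilon$ plus a vector of length $O_P(n^{-1/2})$ with uniform direction in $\varepsilon^\perp$. Since $\max_i|\varepsilon_i|=o_P(\sqrt n)$, we get $\|\xi\|_\infty=o_P(n^{-1/2})$. Therefore

$$b^\top b^\circ=\sum_i\xi_i\big(y_i-q_{\widehat W}(x_i)\big)=|b^\circ|^2+o_P(1),$$

and $|b-b^\circ|\to0$. □

### B.2 Proof of Lemma 2

Let $H(\nu)$ be the maximum of $\mathbb E[l\varepsilon]-\nu\mathbb ET(l)$ over functions $l$ of $(\varepsilon,G)$ with $|l|\le1$ and $\mathbb E[lG]\ge\sqrt{\gamma\mathbb El^2}$, where $T(\pm1)=\infty$. By weak compactness and strict concavity, there is a unique maximizer $L$.

Since $\gamma<1$, a small multiple of a truncation of $G$ satisfies the last constraint strictly. Adding a small multiple of $\operatorname{sign}\varepsilon$ and scaling down shows that $H(\nu)>0$, so $L\neq0$. The function $H$ is convex and nonincreasing on $(0,\infty)$. Hence $H(\nu)=\gamma\nu$ has exactly one root, which we fix.

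By Slater's condition, there is $\alpha\ge0$ such that $L$ maximizes

$$\mathbb E[l(\varepsilon+\alpha G)]-\nu\mathbb ET(l)-\alpha\sqrt{\gamma\mathbb El^2}$$

over $|l|\le1$. The first-order condition is (1), with $c=\alpha\sqrt{\gamma/\mathbb EL^2}$. If $\alpha=0$, then $L$ is independent of $G$, which violates the constraint. So $\alpha>0$ and the constraint is tight. This gives the first two equations in (2).

Multiplying (1) by $L$ now gives $\mathbb E[L\varepsilon]=\nu\mathbb E[LT'(L)]$. Since $lT'-T=T+2T^2$, the third equation is equivalent to $H(\nu)=\gamma\nu$.

Conversely, any solution of (2) satisfies these optimality conditions and $H(\nu)=\gamma\nu$. This determines $\nu$ and $L$. Then $\operatorname{sign}L=\operatorname{sign}(\varepsilon+\alpha G)$ determines $\alpha$, and hence $c$. □

For later use, put

$$\Theta=\alpha G-cL,\qquad U=\varepsilon+\Theta=\nu T'(L),\qquad \Lambda=\gamma+\tau.$$

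The pair $(L,G)$ has a symmetric law. By (2),

$$\mathbb E[L\Theta]=0,\qquad \mathbb E[L\varepsilon]=\nu\Lambda,\qquad \mathbb E\frac{L^2}{(1\mp L)^2}=\gamma,\qquad \mathbb E\frac{\pm L}{(1\mp L)^2}=\Lambda.\tag{7}$$

### B.3 Proof of Proposition 3 and Corollaries 5 and 6

Let $Z=\varepsilon+\alpha G$, $\kappa=\nu/c$ and $\pi=c\,dL/dZ=1/(1+\kappa T'')$. With primes denoting derivatives in $L$,

$$T'=2L(1+T)^2,\qquad T''=2(1+T)^2(1+4T),\qquad S'=(1+T)(1+2T).$$

Gaussian integration by parts in the first equation of (2), together with the second, gives $\mathbb E\pi=\gamma$.

**Gaussian noise.** Write $Z/c=L+\kappa T'=\vartheta V$ with $V$ standard Gaussian. Both sides of (A4) scale by the same factor when $G$ is replaced by $V$, so it suffices to treat $V$. We have

$$\mathbb E[VS]=\vartheta\,\mathbb E[\pi S'],\qquad \vartheta\,\mathbb E[VS]=\mathbb E[(L+\kappa T')S]\ge(1+2\kappa)\tau.$$

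Multiplying these gives

$$(\mathbb E[VS])^2\ge(1+2\kappa)\,\tau\,\mathbb E[\pi S'].\tag{8}$$

Integration by parts also gives

$$\mathbb E[(V^2-1)T]=\mathbb E[(L+\kappa T')\pi T']=\mathbb E[2\pi T(1+T)]+\mathbb E\Big[T\,\frac{2(1-\pi)(1+T)}{1+4T}\Big].$$

The first term is less than $\mathbb E[\pi(S'-1)]$. We claim that the fraction in the second term is at most $(1+2\kappa)(1+2T)$. This is immediate if $T\ge1/4$. If $T<1/4$, use $1-\pi\le\sqrt{\kappa T''}/2$ and $\sqrt{2\kappa}\le(1+2\kappa)/2$ to bound the fraction by $(1+2\kappa)(1+T)^2/2\le1+2\kappa$.

The second term is therefore at most $(1+2\kappa)\gamma=(1+2\kappa)\mathbb E\pi$. So the sum is less than $(1+2\kappa)\mathbb E[\pi S']$, and (8) proves (A4).

For Corollary 5, note that $L$ is not linear in $Z$. Cauchy–Schwarz gives

$$\sqrt{\gamma\mathbb EL^2}=\mathbb E[LG]=\frac{\alpha\,\mathbb E[LZ]}{\sigma^2+\alpha^2}<\frac{\alpha\sqrt{\mathbb EL^2}}{\sqrt{\sigma^2+\alpha^2}},$$

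which rearranges to the claim.

**General noise, $\gamma\le1/5$.** Integration by parts gives $\mathbb E[GS]=(\alpha/c)\mathbb E[\pi S']\ge\alpha\gamma/c$. Since $T'T'''\ge0$, it also gives

$$\mathbb E[(G^2-1)T]=\frac{\alpha^2}{c^2}\mathbb E[\pi^2T''-\kappa\pi^3T'T''']\le\frac{\alpha^2}{c^2}\frac{\mathbb E[\pi(1-\pi)]}\kappa\le\frac{\alpha^2}{c^2}\frac{\gamma(1-\gamma)}\kappa.$$

It thus suffices to show $\kappa\gamma>\tau(1-\gamma)$.

From $\tau+2\tau^2\le\gamma$ we get $\tau<0.154$. The function $J(t)=(1+t)^{-2}(1+4t)^{-1}$ is convex and decreasing, and $\pi\ge J(T)/(1+2\kappa)$. Hence $(1+2\kappa)\gamma\ge J(0.154)>0.464$. For $\gamma\le1/5$ this gives $2\kappa\gamma>0.308(1-\gamma)$, which proves (A4).

It also gives $\kappa\gamma>0.132$. Since $\mathbb EL^2\le\tau\le\gamma$ and $|L|\le1$, equations (2), (7) and Hölder's inequality yield

$$\alpha\le c=\nu/\kappa\le7.6\,\gamma\nu\le7.6\,\mathbb E[L\varepsilon]\le7.6\,(\mathbb E|\varepsilon|^p)^{1/p}\gamma^{1-1/p}.$$

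This proves Corollary 6. □

### B.4 Proof of Theorem 4

#### B.4.1 Conditioning on the M-estimator

Write $\rho=\rho_\nu$, so that $\rho'(U)=L$. Let $F(v)=n^{-1}\sum_i\rho(\varepsilon_i+x_i^\top v)$, whose minimizer is $\beta-\hat\beta$.

**Lemma 7.** *If $v$ minimizes $F$ on $\{|v|\le2\alpha\}$ up to $o_P(1)$, then $|v|\to\alpha$ and $\operatorname{law}(\varepsilon,X^\top v)\to(\varepsilon,\Theta)$ in $W_2$.*

*Proof.* With $g$ as in A.2, let $\lambda^*_i,\theta^*_i$ be the values of $L,\Theta$ at $(\varepsilon_i,g_i)$. Since $\|\theta^*-\alpha g\|_2\to\alpha\sqrt\gamma$, inequality (5) bounds the minimum by $\mathbb E\rho(U)+o_P(1)$.

By (4), it remains to consider sequences $(\varrho,\theta)$ with $\varrho\le2\alpha$, $\|\theta-\varrho g\|_2\le\varrho\sqrt\gamma+o(1)$ and $\langle1,\rho(\varepsilon+\theta)\rangle\le\mathbb E\rho(U)+o(1)$. Convexity and (7) give $\langle\lambda^*,\theta\rangle\le o(1)$, so

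$$\langle\lambda^*,\theta-\varrho g\rangle\le-\varrho\sqrt\gamma\,\|\lambda^*\|_2+o(1).$$

This is asymptotic equality in Cauchy–Schwarz, which forces $\|\theta-(\varrho/\alpha)\theta^*\|_2\to0$. The function $t\mapsto\mathbb E\rho(\varepsilon+t\Theta)$ is strictly convex and stationary at $t=1$. Hence $\varrho\to\alpha$. □

To obtain an exact conditional law, take an independent $\zeta\sim\mathcal N(0,I_d)$ and let $v$ minimize $F(v)-\zeta^\top v/n$. By Lemma 7, the minimizers over the ball with and without this tilt are interior, hence global, with probability tending to one. Their midpoint also has norm $\alpha+o_P(1)$. By the parallelogram law, $|v-(\beta-\hat\beta)|\to0$. Put

$$\theta=X^\top v,\qquad e=\varepsilon+\theta,\qquad \lambda=\rho'(e),\qquad\text{so that }X\lambda=\zeta.$$

Define $\tilde X$, whose columns lie in $v^\perp$, by

$$X=v\theta^\top/|v|^2+\tilde X(I+\lambda\lambda^\top)^{-1/2}.\tag{9}$$

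**Lemma 8.** *Let $\mathbb Q$ be the law under which $\tilde X$ is standard Gaussian on $v^\perp$. For every event $\mathcal B$, $\mathbb P(\mathcal B\mid\varepsilon,v,\theta)\le d\,\mathbb Q(\mathcal B)^{1/2}$.*

*Proof.* The map $v\mapsto X\rho'(\varepsilon+X^\top v)$ is injective with Jacobian $XDX^\top$, where $D=\operatorname{diag}\rho''(e)\succ0$. Change variables from $\zeta$ to $v$. Given $\varepsilon$, the density of $(X,v)$ is proportional to

$$\exp\big(-\|X\|_F^2/2-|X\lambda|^2/2\big)\det(XDX^\top).$$

Given also $(v,\theta)$, both $\lambda$ and $D$ are fixed, and the exponential factor gives $\mathbb Q$. By the Schur complement formula, the determinant is proportional to $\det(\tilde XB\tilde X^\top)$ for a fixed $B\succeq0$, where $\tilde X$ is viewed as a $(d-1)\times n$ matrix.

By Cauchy–Binet in an eigenbasis of $B$, this is a nonnegative combination of squared Gaussian determinants of order $d-1$. Each is a product of independent chi-square variables with $1,\dots,d-1$ degrees of freedom. Its $L^2$ norm is therefore $\sqrt{d(d+1)/2}\le d$ times its mean. By the triangle inequality, the conditional density has $L^2(\mathbb Q)$ norm at most $d$. Cauchy–Schwarz concludes. □

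In B.4.2–B.4.4 we fix a sequence $(\varepsilon,v,\theta)$ satisfying the conclusion of Lemma 7 and work under $\mathbb Q$. By Lemma 8 and the subsequence criterion, whatever holds w.o.p. there holds with probability tending to one for the data.

#### B.4.2 A Dual Certificate for Neurons of Every Size

Let $\chi_s(z)=\chi(sz)/s^2$, with $\chi_0(z)=z^2$ and $\chi_\infty=0$. This is jointly continuous on $[0,\infty]\times\mathbb R$. Let $G'$ be a standard Gaussian independent of $(\varepsilon,G)$.

**Lemma 9.** *For each $\eta>0$ there is $\delta>0$ such that, w.o.p., for both signs, all $s\in[0,\infty]$ and all unit $w$,*

$$\pm\langle\lambda,\chi_s(X^\top w)\rangle\le\Lambda+\eta.$$

*If the left side is at least $\Lambda-\delta$, then $s\le\eta$, $\|X^\top w-\tilde X^\top w\|_2\le\eta$, and*

$$W_2\Big(\operatorname{law}(\varepsilon,\theta,\tilde X^\top w),\ \big(\varepsilon,\Theta,\tfrac{G'}{1\mp L}\big)\Big)\le\eta.\tag{10}$$

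*The same holds with $\tilde X$ in place of $X$ for $w\perp v$.*

*Proof.* Write $w=tv/|v|+w_\perp$, $\varrho=|w_\perp|$ and $q=\tilde X^\top w$. By (9), $z=X^\top w$ is a fixed function of $(t,q)$. Up to $o(1)$ in $\|\cdot\|_2$, it equals $t\theta/\alpha+Pq$, where $P$ projects onto $\lambda^\perp$.

By (4), it suffices to treat all $q$ with $|q-\varrho g|\le\varrho|g'|$. By Gaussian concentration, w.o.p. $|g'|^2/n$ is close to $\gamma$ and $\operatorname{law}(\varepsilon,\theta,g)$ is close to $(\varepsilon,\Theta,G')$ in $W_2$. Arguing by contradiction, we may thus work along a deterministic sequence for which these converge, as do $t$, $\varrho$ and $s$.

Put $\bar g=t(\theta+c\lambda)/\alpha+\varrho g$, whose limit in law is $tG+\varrho G'$. Then

$$u:=z-\bar g=-tc\lambda/\alpha+P(q-\varrho g)+o(1).$$

The two terms are orthogonal, so (2) gives

$$\|u\|_2^2\le\gamma-\langle q,\lambda\rangle^2/\|\lambda\|_2^2+o(1).\tag{11}$$

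By (7), $\langle\lambda,z\rangle\to0$.

Pass to a weak limit of $\operatorname{law}(\varepsilon,\theta,g,z)$. In the limit $\mathbb E[Lz]=0$. The quantity $\pm\lambda\chi_s(z)-u^2$ is bounded above by $\bar g^2+2\bar gu$, which is uniformly integrable. Fatou's lemma and Lemma 11 therefore give

$$\limsup\big\{\pm\langle\lambda,\chi_s(z)\rangle-\|u\|_2^2\big\}\le\tau.$$

With (11), this proves the upper bound.

Suppose the value tends to $\Lambda$. The equality case of Lemma 11 gives $t=s=0$ and $z=G'/(1\mp L)$ in the limit. The limit of $u$ then has second moment $\gamma$, by (7). Now (11) shows that the convergence holds in $W_2$ and that $\langle q,\lambda\rangle\to0$. Hence $\|z-q\|_2\to0$.

For $\tilde X$, repeat the argument with $t=0$ and $z=q$. □

Let $A=\tilde X\operatorname{diag}(\lambda)\tilde X^\top/n$. For small $\delta$, let $E^\pm_\delta$ be the span of the eigenvectors of $\pm A$ with eigenvalue at least $\Lambda-\delta$. By Lemma 9, $\|A\|_{\rm op}\le\Lambda+o(1)$, and every unit vector of $E_\delta^\pm$ satisfies (10).

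These spaces are small. Some unit vector of $E_\delta^\pm$ is orthogonal to $\dim E_\delta^\pm-1$ columns of $\tilde X$, whereas $G'/(1\mp L)$ has no atom at zero. So (10) implies that, w.o.p.,

$$\dim E_\delta^\pm\le\iota(\delta)\,n,\qquad\text{where }\iota(\delta)\to0\text{ as }\delta\to0.\tag{12}$$

#### B.4.3 An Interpolator of Mass $\nu+o(1)$

Fix $\mu>1$ and set $z_\mu=\gamma\mu+\mathbb E[\mu L/(\mu-L)]$. We have $z_1=\Lambda$. By symmetry and (7), the derivative $\gamma-\mathbb E[L^2/(\mu-L)^2]$ is positive for $\mu>1$. Thus $z_\mu$ lies outside the limiting spectrum of $\pm A$. Equation (6) gives $\mathfrak g(z_\mu)=1/(\gamma\mu)$ for large $\mu$, and hence for all $\mu>1$ by analytic continuation.

Define

$$\mathcal R_\pm=(z_\mu I\mp A)^{-1},\qquad N_\pm=\frac\nu2\,\frac{\mathcal R_\pm^2}{\operatorname{tr}\mathcal R_\pm^2}.$$

Let $\mathcal R_{\pm,i}$ be the resolvent with sample $i$ removed. It is bounded w.o.p., because Lemma 9 still applies after removing one sample. Sherman–Morrison gives

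$$\mathcal R_\pm\tilde x_i=\frac{\mathcal R_{\pm,i}\tilde x_i}{1\mp\lambda_i\,\tilde x_i^\top\mathcal R_{\pm,i}\tilde x_i/n}.$$

By Hanson–Wright, $\tilde x_i^\top N_\pm\tilde x_i=\frac\nu2(1\mp\lambda_i/\mu)^{-2}+o(1)$ uniformly in $i$.

The matrix $X-\tilde X$ has rank at most two and norm $O(\sqrt n)$, while $\|N_\pm\|_{\rm op}=O(1/d)$. So replacing $\tilde X$ by $X$ changes $\tilde X[N_\pm]$ by $o(1)$ in $\|\cdot\|_2$. Since $2T'(l)=(1-l)^{-2}-(1+l)^{-2}$,

$$\|X[N_+-N_-]-e\|_2^2\to\nu^2\,\mathbb E\big(T'(L/\mu)-T'(L)\big)^2.$$

As $\mu\downarrow1$, the right side tends to zero by dominated convergence, because $\mathbb EU^2<\infty$. Given $\eta>0$, fix $\mu$ so that it is less than $\eta^2$.

We now build the network. Let $k=\lfloor\min(h/10,d/2)\rfloor$. A pair of neurons $(w,-w)$ contributes only to $q_W$ if its two output weights agree, and only to $b$ if they are opposite.

1. For each output sign, use $k$ pairs of the first kind with independent $w\sim\mathcal N(0,\sqrt hN_\pm/(2\phi_2k))$. Their preactivations on the data are uniformly $o(1)$. By concentration, their mass is $\nu+o(1)$ and their outputs are $X[N_+-N_-]+o(1)$ uniformly.
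2. With linear part $\beta-v$, the remaining error $e'$ has $\|e'\|_2\le2\eta$. The dual form of (3) for $\ker X$ provides $b'$ with $|b'|\le C\eta$ and $\|e'-X^\top b'\|_\infty\le C\eta$. Implement the linear part $\beta-v+b'$ by $k$ equal pairs of the second kind, of total mass $O(h^{-1/2})$.
3. Remove the last error exactly by Lemma 12, using $k$ more pairs of the first kind for each sign. Their mass is at most $C\eta$.

Set the unused neurons to zero. Since $\eta$ was arbitrary, interpolators exist and $m(\widehat W)\le\nu+o_P(1)$.

#### B.4.4 Separating the Linear and Quadratic Parts

The next lemma says that a quadratic form on the edge spaces cannot be cancelled by a linear function. The reason is that flipping the signs of samples changes the linear function but not the quadratic form.

Fix $C_0$. Let $\mathcal Q_\delta$ consist of the vectors $\tilde X[M_+-M_-]-e+c_1\lambda+c_2\theta$, where $M_\pm\succeq0$ is supported on $E_\delta^\pm$ and $\operatorname{tr}M_\pm,|c_1|,|c_2|\le C_0$. Put $\Delta(q)=\min_{|b|\le C_0}\|q-\tilde X^\top b\|_1$.

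**Lemma 10.** *For each $\eta>0$ there is $\delta>0$ such that, w.o.p., every $q\in\mathcal Q_\delta$ with $\Delta(q)\le\delta$ has $\|q\|_1\le\eta$.*

*Proof.* Let $\varsigma$ be a vector of independent uniform signs. Replacing $\tilde X$ by $\tilde X\operatorname{diag}(\varsigma)$ preserves its law, $A$ and $\mathcal Q_\delta$, and turns $\Delta(q)$ into $\Delta(\varsigma q)$. We may thus fix $\tilde X$ satisfying A.1, (10) and (12), and use only the randomness of $\varsigma$.

Fix $q$ with $\|q\|_1\ge\eta/2$. Let $\Pi$ project onto $\ker\tilde X$, and put $\xi=\Pi(\varsigma\operatorname{sign}q)$. For every $b$ we have $\langle\xi,\varsigma q-\tilde X^\top b\rangle=\langle\xi,\varsigma q\rangle$, which has mean $n^{-1}\sum_i\Pi_{ii}|q_i|$. Each $\xi_i$ is sub-Gaussian with parameter one. Splitting $\xi$ at a level $J$ gives

$$\tfrac{1-\gamma}2\|q\|_1\le J\,\mathbb E\Delta(\varsigma q)+C\exp(-J^2/8)(\|q\|_1+1).$$

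For large $J=J(\eta)$, this yields $\mathbb E\Delta(\varsigma q)\ge4\delta_1$, where $\delta_1\in(0,\eta/2)$ depends only on $\eta$. McDiarmid's inequality then gives

$$\mathbb P\{\Delta(\varsigma q)\le2\delta_1\}\le\exp(-2n\delta_1^2/\|q\|_2^2).\tag{13}$$

We now build a $\delta_1$-net for $\mathcal Q_\delta$ in $\|\cdot\|_1$. The vector $\tilde X[M_\pm]/\operatorname{tr}M_\pm$ is a convex combination of vectors $(\tilde X^\top w)^2$ with unit $w\in E^\pm_\delta$. By (10), for small $\delta$ we may truncate these at a level $K=K(\eta)$ with error a small multiple of $\delta_1$. By Maurey's sampling argument, the truncated combination is within $K/\sqrt\ell$ of an average of $\ell=\ell(\eta)$ of its terms.

Finally, discretize these vectors $w$ and the four scalar parameters. By (12), the resulting net has size at most $C(\eta)\exp(C(\eta)\iota(\delta)n)$, and its points have $\|\cdot\|_2\le C(\eta)$. For small $\delta<\delta_1$, a union bound over (13) concludes. □

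#### B.4.5 Putting Things Together

By a diagonal argument, the preceding conclusions hold with tolerances tending to zero on events of probability tending to one. We argue along any sequence of outcomes in these events, passing to subsequences freely. Let $W$ have vanishing training error and $m(W)\le\nu+o(1)$.

**Step 1. The mass.** Write $w_j=s_j\hat w_j$ with $|\hat w_j|=1$, and put

$$m_j=\phi_2s_j^2/\sqrt h,\qquad \Lambda_j=\operatorname{sign}(a_j)\,\langle\lambda,\chi_{s_j}(X^\top\hat w_j)\rangle.$$

Since $|b|=O(h^{1/4})$ and $|X\lambda|=|\zeta|=O(\sqrt n)$, we have $\langle\lambda,X^\top(b-\beta)\rangle\to0$. Taking the inner product of the training equations with $\lambda$ and using (7) gives

$$\sum_jm_j\Lambda_j=\nu\Lambda+o(1).$$

By Lemma 9, $\max_j\Lambda_j\le\Lambda+o(1)$. So $m(W)\to\nu$, which is (a). Moreover, apart from neurons of total mass $o(1)$, we have $\Lambda_j\to\Lambda$ uniformly.

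**Step 2. Reduction to a quadratic form.** For these neurons, Lemma 9 gives $s_j\to0$ and (10) with $\eta\to0$. Hence $\|\chi_{s_j}(X^\top\hat w_j)-(\tilde X^\top\hat w_j)^2\|_1\to0$. By (7), also $\operatorname{sign}(a_j)\hat w_j^\top A\hat w_j\to\Lambda$.

For $\delta_n\to0$ slowly enough, each such $\hat w_j$ is therefore within $o(1)$ of the space $E^\pm_{\delta_n}$ of its sign. Let $P_\pm$ be the projections onto these spaces, and set

$$M_\pm=\sum_{j:\,\pm a_j>0}m_jP_\pm\hat w_j\hat w_j^\top P_\pm,\qquad M=M_+-M_-.$$

The exceptional neurons contribute at most $C$ times their mass to each of the two norms below. So

$$\|q_W(X)-\tilde X[M]\|_1\to0,\qquad \big(\mathbb E_x(q_W(x)-x^\top Mx)^2\big)^{1/2}\to0.\tag{14}$$

**Step 3. The linear part.** Put $b'=b-(\beta-v)$. The training equations give

$$\|\tilde X[M]-e+X^\top b'\|_1\to0.$$

In particular $|b'|\le C$, by (3). By (9), $X^\top b'=\tilde X^\top b'+c_1\lambda+c_2\theta$, where $c_2=v^\top b'/|v|^2$ and $|c_1|\le C\|\tilde X^\top b'\|_2$.

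Lemma 10 now shows that $\tilde X[M]-e+c_1\lambda+c_2\theta$ and $\tilde X^\top b'$ both tend to zero in $\|\cdot\|_1$. By (3), the component of $b'$ orthogonal to $v$ tends to zero, and so does $c_1$. Thus

$$\|\tilde X[M]-e+c_2\theta\|_1\to0.\tag{15}$$

**Step 4. The quadratic part.** Put $Q_\pm=(1\mp\lambda)^2\tilde X[M_\pm]$, and let $w\sim\mathcal N(0,M_\pm)$. For bounded continuous $\psi$ and $t>0$, (10) gives

$$\begin{aligned}\langle\psi(\varepsilon,\theta),\exp(-t^2Q_\pm/2)\rangle&=\mathbb E_w\big\langle\psi(\varepsilon,\theta),\cos\big(t(1\mp\lambda)\tilde X^\top w\big)\big\rangle\\&=\mathbb E\psi(\varepsilon,\Theta)\cdot\mathbb E_w\exp(-t^2|w|^2/2)+o(1).\end{aligned}$$

Take a weak limit of $\operatorname{law}(\varepsilon,\theta,Q_+,Q_-)$. In this limit, each of $Q_+$ and $Q_-$ is independent of $(\varepsilon,\Theta)$. Its law is the limit of that of $|w|^2$, so it has mean $m_\pm=\lim\operatorname{tr}M_\pm$ and variance $2\lim\|M_\pm\|_F^2$. By (15),

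$$\frac{Q_+}{(1-L)^2}-\frac{Q_-}{(1+L)^2}=U-c_2\Theta\quad\text{a.s.}$$

Conditionally on $(\varepsilon,\Theta)$, the two fractions differ by a constant, so they have equal variance:

$$(1-L)^{-4}\operatorname{Var}Q_+=(1+L)^{-4}\operatorname{Var}Q_-.$$

Since $L$ is not constant, both variances vanish. Hence $\|M_\pm\|_F\to0$.

It follows that $c_2\Theta$ is a function of $L$. But $\Theta$ is not a function of $L$. Otherwise $\varepsilon=U-\Theta$ would be a function of $\varepsilon+\alpha G$, which is impossible for nonconstant $\varepsilon$. Therefore $c_2\to0$, and so $b'\to0$. The identity $U=\frac\nu2[(1-L)^{-2}-(1+L)^{-2}]$ then gives $m_+=m_-=\nu/2$.

Consequently $\mathbb E_x(x^\top Mx)^2=(\operatorname{tr}M)^2+2\|M\|_F^2\to0$. With (14), $b'\to0$ and $|v|\to\alpha$, this proves (b).

Finally, $\phi_2WW^\top/\sqrt h-(M_++M_-)$ tends to zero in nuclear norm. Together with $\|M_\pm\|_F\to0$ and (12), this proves (c). □

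## C Useful Lemmas

**Lemma 11.** *Assume (A3) and (A4). Let $g=tG+\varrho G'$ with $t^2+\varrho^2=1$ and $\varrho\ge0$, and let $s\in[0,\infty]$. Every square-integrable $z$ with $t\,\mathbb E[Lz]=0$ satisfies*

$$\pm\mathbb E[L\chi_s(z)]-\mathbb E(z-g)^2\le\tau.$$

*Equality requires $t=0$, $s=0$ and $z=G'/(1\mp L)$.*

*Proof.* We treat the plus sign; for the other, replace $L$ by $-L$. For $k\in\mathbb R$, put

$$J(z)=2kLz-(z-g)^2,\qquad \Psi_s(L,g)=\max_z\{L\chi_s(z)+J(z)\}.$$

Since $\chi_s$ is even,

$$\Psi_s(L,g)+\Psi_s(-L,-g)=\max_{z,z'}\big\{|L|\,|\chi_s(z)-\chi_s(z')|+J(z)+J(z')\big\}.\tag{16}$$

By (A3), $|\chi_s(z)-\chi_s(z')|\le|z^2-z'^2|$, strictly when $s>0$ and $|z|\ne|z'|$. So (16) is largest at $s=0$.

The law of $(L,g)$ is symmetric, and $\Psi_0=(g+kL)^2/(1-L)-g^2$. Hence

$$\mathbb E\Psi_s\le\mathbb E\Psi_0=\tau+t^2\,\mathbb E[(G^2-1)T]+2kt\,\mathbb E[GS]+k^2\tau.$$

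Choose $k=-t\,\mathbb E[GS]/\tau$, so that $k\,\mathbb E[Lz]=0$. By (A4), the right side is at most $\tau$, with equality only for $t=0$.

When $t=0$ and $s=0$, the maximizing pair in (16) is $\{g/(1-L),\,g/(1+L)\}$. Its two elements almost surely have different absolute values. So the comparison is strict for $s>0$. For $s=0$, equality forces $z$ to be the unique maximizer $g/(1-L)$. □

**Lemma 12.** *Let $k=\lfloor\min(h/10,d/2)\rfloor$ and fix $\eta\in(0,1)$. With probability tending to one, for every $q$ with $\|q\|_\infty\le\eta$ there are $u_j,u'_j\in\mathbb R^d$ such that $\sum_{j\le k}(|u_j|^2+|u'_j|^2)\le C\eta\sqrt n$ and*

$$\frac{2\phi_2}{\sqrt h}\sum_{j\le k}\big[\chi\big(X^\top(u_j+u'_j)\big)-\chi\big(X^\top(u_j-u'_j)\big)\big]=q.$$

*Proof.* Let $X_1$ and $X_2$ be the first $k$ and the next $k$ rows of $X$. Put $K=(X_1^\top X_1)\circ(X_2^\top X_2)/k^2$. This is the normalized Gram matrix of $n$ independent isotropic vectors in dimension $k^2$.

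Its diagonal tends to one uniformly, and its other entries are $O(\log n/n)$. Expanding in closed walks, the expected trace of the fourth power of its off-diagonal part is $O(n^4/k^6+n^3/k^4)=o(1)$. Hence $\|K-I\|_{\rm op}\to0$.

Let $\mathcal D=\{\xi:\|\xi\|_2\le2\eta,\ \|\xi\|_\infty\le\log^2n\}$. Set $s=\sqrt\eta\,n^{-1/4}$ and $s'=\sqrt h/(8\phi_2sk)$. Let $u_j$ be $s$ times the $j$-th coordinate vector. For $\xi\in\mathcal D$, let $u'_j$ be the $j$-th column of $s'X_2\operatorname{diag}(\xi)X_1^\top/k$, placed in the second block of coordinates. Then $\sum_j|u'_j|^2=s'^2\xi^\top K\xi$, so the norm bound holds.

Since $\chi$ is even with bounded third derivative,

$$|\chi(z+z')-\chi(z-z')-4zz'|\le C|zz'|(|z|+|z'|)\le C|z|(z^2+z'^2).$$

Uniformly in $i$ and $\xi\in\mathcal D$, we have $\max_j|u_j^\top x_i|=O(n^{-1/4}\sqrt{\log n})$. The bound $\|X_2\operatorname{diag}(\xi)X_1^\top\|_{\rm op}\le Ck\|\xi\|_\infty$ gives

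$$\sum_j\big[(u_j^\top x_i)^2+(u_j'^\top x_i)^2\big]=O(\sqrt n\log^4n).$$

The left side of the required equation is therefore $K\xi+\mathcal E(\xi)$, where $\mathcal E$ is continuous and $\sup_{\mathcal D}\|\mathcal E\|_\infty\to0$.

On $\mathcal D$ we have $\|(K-I)\xi\|_2=o(1)$ and $\|(K-I)\xi\|_\infty=o(\log^2n)$. So $\xi\mapsto q-(K-I)\xi-\mathcal E(\xi)$ maps $\mathcal D$ into itself. Brouwer's theorem gives a fixed point, which solves the equation. □
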